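\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}

\title{The Lagrangian Method without Ergodicity:\\ $m+1$ Public Signals Are Necessary and Sufficient\\ for Markov Games with $m$ Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We settle whether finite constrained Markov games with long-run average rewards have approximate Nash equilibria when no ergodicity is assumed. They need not. We give a four-agent game with one shared constraint, which any agent can satisfy alone, that has no $\epsilon$-equilibrium for small $\epsilon$, even in history-dependent policies. We then determine how much public randomization restores existence. Under a Slater condition, every game with $m$ constraints has an exactly feasible $\epsilon$-equilibrium if one signal with $m+1$ values is drawn before play. The signal selects among approximate equilibria of a single Lagrangian game. For every $m\ge1$ there is a four-agent game in which $m$ values are not enough.
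\end{abstract}

\section{Introduction}

Agents who share a budget, an emissions cap or a safety requirement often face decisions that cannot be undone. A plant is retired, a reserve is exhausted, or a robot abandons its mission. The requirement concerns average performance over the long run, but a single early move may fix that average for good.

For example, suppose that several firms must meet a joint environmental target, and that each waits for another to convert its plant. If one firm converts, the target is missed. If a second converts instead, the target is exceeded. Were conversion reversible, the firms could alternate between the two arrangements and meet the target exactly. As it is not, they must randomize. But a firm that expects a rival to convert with some probability would rather wait and see. Independent randomization may therefore be unable to replace alternation.

Constrained Markov games are the standard model for such problems. Das, Paternain, Chamon and Eksin \cite{das} proposed to solve them by pricing the constraints and solving only the resulting unconstrained \emph{Lagrangian games}. Their agents alternate over time between equilibria of these games, which presupposes that the system forgets its past. We ask what remains true for an arbitrary finite Markov game. Does a constrained equilibrium exist, and can it be assembled from Lagrangian games?

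\subsection{Related Works}

Altman and Shwartz \cite{as} proved that finite constrained Markov games have stationary equilibria under a strong Slater condition. Their theorem covers discounted rewards, and average rewards under an ergodicity assumption. The discounted theory has since been extended to infinite state spaces \cite{dufour,jn}. For average rewards, special structures such as independent chains and a single controller have been studied \cite{altman08,singh}. Ja\'skiewicz and Nowak \cite{jn2} note that stationary equilibria can fail to exist on general state spaces, but that failure is inherited from an unconstrained game. We know of no earlier answer to the existence question for general finite games with shared average constraints.

For a single agent, Lagrangian duality is exact \cite{altman,paternain}, and multipliers can be used to switch policies online \cite{calvo}. Strong duality fails already in constrained Markov potential games \cite{alatur}. Das et al.\ \cite{das} carry online switching over to games. Their analysis assumes that the expected average over each finite epoch equals the long-run value of the policy in use. This excludes the irreversible choices studied here.

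Without constraints, existence of undiscounted $\epsilon$-equilibria was proved by Mertens and Neyman for zero-sum games \cite{mn} and by Vieille for two agents \cite{vieille}. The multi-agent case is the subject of very recent work by Cardozo \cite{cardozo}, Schiffner \cite{schiffner} and Yin \cite{yin}. Yin proves existence for all bounded Borel payoffs, and our positive theorem uses that result.

Public randomization is a familiar way to make equilibrium sets convex \cite{hrr}. Neyman \cite{robust} uses it to interpolate approximate equilibria across time preferences, and we interpolate across multipliers in the same spirit. The count $m+1$ is familiar from constrained Markov decision processes \cite{altman}, where the agent mixes privately. The issue in a game is whether the mixing has to be public.

\subsection{Our Contributions}

We show first that one shared constraint can destroy all approximate equilibria of a finite Markov game. This happens although each agent has a pure stationary policy that satisfies the constraint strictly, whatever the others do. The ergodicity assumption of \cite{as} therefore cannot be dropped, even if one allows arbitrary memory and approximate optimality.

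Second, we give a form of the Lagrangian method that needs no assumption on the transitions. It replaces switching over time by one public draw among $m+1$ approximate equilibria of the same Lagrangian game.

Third, we prove that $m+1$ is optimal for every $m$. The lower bound applies to all equilibria, however they are found. Its core is a war of attrition in which one agent's payoff depends linearly on a parameter and no connected family of equilibria spans the parameter range. The lower bound uses none of the recent existence theorems.

\medskip
\noindent\emph{Notation:} We write $[k]=\{1,\dots,k\}$, and $\one$ for an indicator or the all-ones vector. Inequalities and lower limits of vectors are coordinatewise. We write $\E[X;A]$ for $\E[X\one_A]$.

\section{Constrained Markov games}

\subsection{Game definition}

A game $\G$ has agents $i\in[N]$, a finite state set $\mathcal S$, a fixed initial state $s^0$, and finite nonempty action sets $\mathcal A_i(s)$. Its transition kernel $P(s'|s,a)$ is arbitrary. Agent $i$ has reward $r_i(s,a)$. There is a cost vector $c(s,a)\in\R^m$ and a threshold $b\in\R^m$. Fix $R$ and $B$ with $|r_i|\le R$ and $|c_j-b_j|\le B$.

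States and actions are publicly observed. A \emph{policy} $\pi_i$ assigns a distribution on $\mathcal A_i(s^t)$ to every history $H_t=(s^0,a^0,\dots,s^t)$. Given the history, agents randomize independently. A \emph{profile} is a tuple $\pi=(\pi_i,\pi_{-i})$ of policies.

\subsection{Value functions and constraints}

For a function $f$ of states and actions, put $\bar f^T=\frac1T\sum_{t<T}f(s^t,a^t)$. As in \cite{das}, define
\begin{equation}\label{eq:values}
V_i(\pi)=\liminf_{T\to\infty}\E_\pi\,\bar r_i^T,\qquad
U(\pi)=\liminf_{T\to\infty}\E_\pi\,\bar c^T .
\end{equation}
The profile is \emph{feasible} if $U(\pi)\ge b$. The constraints are shared by all agents.

\subsection{Solution concept: Approximate NE with $K$ signals}

A \emph{$K$-signal profile} is a list $\Pi=(p_k,\pi^k)_{k\in[K]}$, where $p$ is a probability vector. A signal $k$ is drawn from $p$ once, before play. All agents observe it and then follow $\pi^k$. We define $V_i(\Pi)$ and $U(\Pi)$ by \eqref{eq:values}, with the expectation also taken over the signal. A \emph{deviation} of agent $i$ replaces $\pi_i^1,\dots,\pi_i^K$ by arbitrary policies.

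\begin{definition}
A $K$-signal profile $\Pi$ is an \emph{$\epsilon$-NE} if $U(\Pi)\ge b$ and $V_i(\Pi')\le V_i(\Pi)+\epsilon$ for every agent $i$ and every deviation $\Pi'$ of $i$ with $U(\Pi')\ge b$.
\end{definition}

For $K=1$ this is the ordinary constrained $\epsilon$-Nash equilibrium.

\section{The Lagrangian Method}

\subsection{Algorithmic framework}

For $\lambda\in\R^m_+$, the Lagrangian game $\G(\lambda)$ of \cite{das} is the unconstrained game with payoffs
\[
\Lag_i(\pi,\lambda)=V_i(\pi)+\lambda^\top(U(\pi)-b).
\]
Its stage payoffs are $\ell_{i,\lambda}=r_i+\lambda^\top(c-b)$. Lower limits are not additive, so we need a slightly stronger notion of equilibrium.

\begin{definition}
A profile $\pi$ is an \emph{$\eta$-solution} of $\G(\lambda)$ if, for all $i$ and $\pi_i'$,
\[
\limsup_{T\to\infty}\E_{\pi_i',\pi_{-i}}\,\bar\ell_{i,\lambda}^T\le \Lag_i(\pi,\lambda)+\eta .
\]
\end{definition}

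The left side is at least $\Lag_i((\pi_i',\pi_{-i}),\lambda)$, so an $\eta$-solution is an $\eta$-NE of $\G(\lambda)$. We prove in Proposition~\ref{prop:oracle} that $\eta$-solutions always exist. Given a radius $\Lambda$ and an accuracy $\eta$, the method has four steps.

\begin{enumerate}
\item Triangulate $D=\{\lambda\ge0:\|\lambda\|_1\le\Lambda\}$ into simplices of $\ell_1$-diameter at most $\eta$.
\item At each vertex $\mu$, take any $\eta$-solution $\pi^\mu$ of $\G(\mu)$. Put $u(\mu)=U(\pi^\mu)-b$, and extend $u$ affinely on each simplex.
\item Find a fixed point $\lambda^*$ of the dual descent map $\lambda\mapsto\operatorname{Proj}_D(\lambda-u(\lambda))$.
\item Write $\lambda^*=\sum_{k=1}^{m+1}p_k\mu_k$ in barycentric coordinates of a simplex that contains it. Output $(p_k,\pi^{\mu_k})_{k\in[m+1]}$.
\end{enumerate}

\subsection{Main results and implications}

\begin{assumption}[Slater condition]\label{as:slater}
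There is $\delta>0$ such that, for every profile $\pi$, some agent $i$ has a policy $\pi_i'$ with $U(\pi_i',\pi_{-i})\ge b+\delta\one$.
\end{assumption}

The condition in \cite{das} concerns stationary profiles and every agent. Ours concerns all profiles and has a uniform margin, but it needs only one agent.

\begin{theorem}[$m+1$ signals suffice]\label{thm:upper}
Let $\G$ have $m$ constraints and satisfy Assumption~\ref{as:slater}. For every $\epsilon\in(0,1]$, it has an $(m+1)$-signal $\epsilon$-NE $(p_k,\pi^k)_k$. Moreover, there is one multiplier $\lambda^*\ge0$, with $\|\lambda^*\|_1<(2R+2)/\delta$, such that every $\pi^k$ is an $\epsilon$-solution of $\G(\lambda^*)$ and
\[
\sum_kp_kU(\pi^k)\ge b,\qquad \lambda^{*\top}\Big(\sum_kp_kU(\pi^k)-b\Big)=0 .
\]
\end{theorem}

\begin{theorem}[$m$ signals do not suffice]\label{thm:lower}
For every $m\ge1$ there is a game $\G_m$ with four agents, $m$ constraints, $O(m)$ states and at most two actions per agent in each state, such that:
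\begin{enumerate}
\item[(i)] each agent has a pure stationary policy that ensures $U\ge b+2\cdot\one$ against all policies of the others;
\item[(ii)] for some $\epsilon>0$, there is no $m$-signal $\epsilon$-NE.
\end{enumerate}
In particular, $\G_1$ has no ordinary constrained $\epsilon$-NE for small $\epsilon$.
\end{theorem}

\begin{remark}[Markov policies]
The nonstationary policies of \cite{das} depend only on the state and the date. Against such opponents, every deviation has the same state-action marginals as a deviation of that form \cite{ds}. Hence $\G_1$, from its initial state, has no nonstationary $\epsilon$-NE in their sense either. It satisfies their Slater and boundedness assumptions, but not their assumption on epoch averages.
\end{remark}

\begin{remark}[The signal]
Feasibility in Theorem~\ref{thm:upper} is in expectation, also over the signal. No mediator is needed if the agents can talk once before play. Two of them announce independent uniform numbers simultaneously and use the sum modulo one, which neither can bias \cite{am}.
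\end{remark}

\section{Analysis of the Lagrangian Method}

We first construct $\eta$-solutions. Existence for Borel payoffs does not give them directly. The criterion \eqref{eq:values} is not the expectation of a function of the play, and averages may oscillate in equilibrium. We remove the oscillation by changing the play after a late date.

In Sections~\ref{sec:plans} and~\ref{sec:oracle}, fix $\lambda$ and put
\[
g=(\ell_{1,\lambda},\dots,\ell_{N,\lambda},\,r_1,\dots,r_N,\,c)\in\R^d,\qquad G=\max_{s,a}\|g(s,a)\|_\infty .
\]
Thus $g_i$ is the Lagrangian stage payoff of agent $i\le N$. We extend $g$ and $P$ multilinearly to products of mixed actions. We use three known results.

\begin{fact}[{Yin \cite[Corollary 1]{yin}}]\label{f:yin}
If each agent's payoff is the expectation of a bounded Borel function of the play, then the unconstrained game has an $\epsilon$-NE for every $\epsilon>0$.
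\end{fact}

\begin{fact}[Neyman \cite{neyman}]\label{f:minmax}
There are minmax values $v_i(s)$ such that the following hold from every state $s$ and for every $\gamma>0$. Some $\pi_{-i}$ ensures $\E\limsup_T\bar g_i^T\le v_i(s)+\gamma$ against every $\pi_i$. Against every $\pi_{-i}$, some $\pi_i$ obtains $\E\liminf_T\bar g_i^T\ge v_i(s)-\gamma$.
\end{fact}

\begin{fact}[{Yin \cite[Lemma 1]{yin}, building on \cite{alon,cardozo}}]\label{f:blame}
Suppose that a public stopping time, called an alarm, is finite with probability $p$ under a given profile. Then there is a rule that names an agent at the alarm such that, under every unilateral deviation, the probability that the alarm sounds and someone other than the deviator is named is at most $2\sqrt p$.
\end{fact}

For a product mixed action $x$ at $s$, define
\[
M_i(s,x)=\max_{a_i}\sum_{s'}P(s'|s,a_i,x_{-i})\,v_i(s').
\]
The opponents of $i$ may play $x_{-i}$ once and then punish. So Fact~\ref{f:minmax} gives $v_i(s)\le M_i(s,x)$.

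\subsection{Continuations with convergent averages}\label{sec:plans}

Fix $\gamma>0$. For a state $s$ and $y\in\R^d$, a \emph{plan for $(s,y)$} is a profile started at $s$ with two properties:
\begin{itemize}
\item $\bar g^T$ converges almost surely to a constant vector within $2\gamma$ of $y$ in the maximum norm;
\item at every history of positive probability, the current state $s'$ and the prescribed mixed action $x$ satisfy $M_i(s',x)\le y_i+3\gamma$ for all agents $i$.
\end{itemize}
The next lemma adapts the idea of solvable sets \cite{vieille}.

\begin{lemma}\label{lem:plan}
Let $\sigma$ be a profile and $x^t=\sigma(H_t)$. Almost every play has the following property. Suppose that $w$ is a limit point of $(\bar g^T)$ and that $\limsup_tM_i(s^t,x^t)\le w_i+\gamma$ for all agents $i$. Then there is a plan for $(s,y)$ whenever $s$ is visited infinitely often and $\|y-w\|_\infty\le\gamma$.
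\end{lemma}

\begin{proof}
Let $E$ be the set of pairs $(s,a)$ that occur infinitely often, and let $C$ be the set of their states. The conditional Borel--Cantelli lemma and the martingale law of large numbers give, almost surely:
\begin{enumerate}
\item[(a)] $(s,a)\in E$ if and only if $\sum_t\one\{s^t=s\}x^t(a)=\infty$;
\item[(b)] the positive-probability transitions from pairs in $E$ stay in $C$ and connect any state of $C$ to any other;
\item[(c)] the time averages of $g(s^t,a^t)-g(s^t,x^t)$ and of $\one\{s^{t+1}=s'\}-P(s'|s^t,x^t)$ tend to zero.
\end{enumerate}
Fix such a play. Let $\mathcal X$ be the set of pairs $(s,x)$ such that $s\in C$, $x$ is a product mixed action supported on $\{a:(s,a)\in E\}$, and $M_i(s,x)\le w_i+2\gamma$ for all $i$. This set is compact. By (a), it contains every limit point of $(s^t,x^t)$.

\emph{Every pair in $E$ can be used within $\mathcal X$.} Let $(s,a)\in E$. By (a) and compactness, there is a product mixed action $x$ such that
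\[
\sum_t\one\{s^t=s,\ x^t\in O\}\,x^t(a)=\infty\quad\text{for every neighborhood $O$ of $x$.}
\]
In particular $(s,x)$ is a limit point, so $M_i(s,x)\le w_i+\gamma$. Suppose that $a_i'\in\operatorname{supp}x_i\cup\{a_i\}$ for every $i$. For $x^t$ near $x$, the probability $x^t(a')$ is at least a fixed positive multiple of $x^t(a)$. Hence $(s,a')\in E$ by (a). It follows that, for small $\beta>0$, the product $x'$ of the mixed actions $(1-\beta)x_i+\beta a_i$ satisfies $(s,x')\in\mathcal X$ and $x'(a)>0$.

\emph{An invariant measure.} Call a probability measure $\nu$ on $\mathcal X$ \emph{balanced} if its state marginal equals $\int P(\cdot|s,x)\,d\nu$. Take a weak limit point $\nu_0$ of the empirical measures of $(s^t,x^t)$ along horizons with $\bar g^T\to w$. It is carried by $\mathcal X$. By (c), it is balanced and $\int g\,d\nu_0=w$. These are finitely many moment conditions, so by Carath\'eodory's theorem we may take $\nu_0$ to have finite support.

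At each state of $C$, choose uniformly among the finitely many actions $x'$ constructed above. By (b), this defines an irreducible chain on $C$. Its stationary law gives a balanced measure $\nu_1$. Put $\nu=(1-\beta')\nu_0+\beta'\nu_1$, with $\beta'>0$ so small that $\|\int g\,d\nu-w\|_\infty\le\gamma$. The chain induced by the conditional laws $\nu(\cdot|s)$ is irreducible.

\emph{The plan.} For each $s\in C$, fix a deterministic sequence in the support of $\nu(\cdot|s)$ with limiting frequencies $\nu(\cdot|s)$. At the $k$th visit to $s$, the agents play its $k$th term. This requires no correlation. By the martingale law of large numbers, almost surely every limit point of the resulting empirical measures is balanced and has conditional laws $\nu(\cdot|s)$. By irreducibility it equals $\nu$. Hence $\bar g^T\to\int g\,d\nu$ almost surely. Only pairs in $\mathcal X$ are used, so this is a plan for $(s,y)$ whenever $s\in C$ and $\|y-w\|_\infty\le\gamma$.
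\end{proof}

\subsection{Solving a Lagrangian game}\label{sec:oracle}

\begin{proposition}\label{prop:oracle}
For every $\lambda\ge0$ and $\eta>0$, the game $\G(\lambda)$ has an $\eta$-solution.
\end{proposition}

\begin{proof}
The monitoring in this proof follows \cite{yin}. Let $W$ be the lexicographically least limit point of $(\bar g^T)$. It is a Borel function of the play, because
\[
W_k=\lim_{n\to\infty}\liminf_{T\to\infty}\Big(\bar g_k^T+n\sum_{l<k}|\bar g_l^T-W_l|\Big).
\]
By Fact~\ref{f:yin}, there is a $\gamma^2$-NE $\sigma$ for the payoffs $W_1,\dots,W_N$. For a history $h$, let $Y(h)$ be the expectation of $W$ when $\sigma$ is followed after $h$. Let $Z_i(h)$ be the supremum of the expectation of $W_i$ over all replies to $\sigma_{-i}$ after $h$. Put $w=Y(H_0)$.

We have $W_i\ge\liminf_T\bar g_i^T$, and this lower limit does not depend on any finite prefix. So if $h$ ends at $s$, Fact~\ref{f:minmax} gives
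\begin{equation}\label{eq:Z}
Z_i(h)\ge M_i(s,\sigma(h))\ge v_i(s).
\end{equation}
The process $Z_i(H_t)$ is a supermartingale under every reply to $\sigma_{-i}$. Under $\sigma$, the difference $Z_i(H_t)-Y_i(H_t)$ is a nonnegative supermartingale with initial value at most $\gamma^2$. With probability at least $1-N\gamma$, none of these $N$ differences ever exceeds $\gamma$.

Also $Y(H_t)\to W$ almost surely. By \eqref{eq:Z} and Lemma~\ref{lem:plan}, applied to the limit point $W$, with probability at least $1-N\gamma$ there is a plan for $(s^t,Y(H_t))$ at every sufficiently late date. Call a history \emph{good} if such a plan exists. Fix $T_0$ such that $H_{T_0}$ is good with probability at least $1-(N+1)\gamma$.

\emph{The profile.} The agents follow $\sigma$ until $T_0$. If the history is not good, an alarm sounds. After a good history $h$, they follow its plan. By inner regularity, there is a closed set $F_h$ of continuations, of probability at least $1-\gamma$ under the plan, on which the averages converge to the plan's limit and every finite prefix has positive probability. An alarm sounds as soon as the continuation is not a prefix of a member of $F_h$. Since $F_h$ is closed, a continuation with no alarm belongs to $F_h$.

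Under compliance, the alarm has probability $p\le(N+2)\gamma$. At the alarm, an agent is named by Fact~\ref{f:blame} and is punished by Fact~\ref{f:minmax}. Call the resulting profile $\pi$. Since $\E_\sigma Y(H_{T_0})=w$,
\[
\E_\pi\liminf_T\bar g^T\ge w-(2\gamma+2Gp)\one .
\]
The coordinates of $w$ satisfy the same affine relations as those of $g$. Fatou's lemma, applied to the coordinates $r_i$ and $c$, therefore gives
\begin{equation}\label{eq:onpath}
\Lag_i(\pi,\lambda)\ge w_i-(1+\|\lambda\|_1)(2\gamma+2Gp).
\end{equation}

\emph{Deviations.} Fix a deviation of agent $i$. Let $\Xi$ be $\lim_T\bar g_i^T$ if no alarm sounds, and the value of $v_i$ at the alarm state otherwise. Facts~\ref{f:minmax} and~\ref{f:blame} give
\[
\E\limsup_T\bar g_i^T\le\E\,\Xi+\gamma+4G\sqrt p .
\]
We claim that $\E[\Xi\mid H_{T_0}=h]\le Z_i(h)+3\gamma$. If $h$ is not good, this follows from \eqref{eq:Z}. If $h$ is good, there are three cases.
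\begin{itemize}
\item No alarm sounds. Then $\Xi\le Y_i(h)+2\gamma$.
\item The alarm sounds although $i$ has used only actions in the support of the plan. The continuation up to the alarm then has positive probability under the plan. Since $v_i\le M_i$, we get $\Xi\le Y_i(h)+3\gamma$.
\item Agent $i$ uses an action outside the support before any alarm. The alarm then sounds at the next history, whatever the other actions and the next state are. Conditional on the current history and on this action, the expectation of $\Xi$ is at most $M_i\le Y_i(h)+3\gamma$.
\end{itemize}
As $Y_i\le Z_i$, the claim follows. The supermartingale property now yields $\E\,\Xi\le Z_i(H_0)+3\gamma\le w_i+\gamma^2+3\gamma$. By Fatou's lemma,
\[
\limsup_T\E\,\bar g_i^T\le w_i+\gamma^2+4\gamma+4G\sqrt p .
\]
Together with \eqref{eq:onpath}, this proves the proposition when $\gamma$ is small.
\end{proof}

\subsection{Feasibility and optimality guarantees}

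\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run the method with $\Lambda=(2R+2)/\delta$ and $\eta=\epsilon/(1+2B)$. Step 2 is possible by Proposition~\ref{prop:oracle}, and Step 3 by Brouwer's theorem. Write $\pi^k=\pi^{\mu_k}$ and $u^*=u(\lambda^*)=\sum_kp_kU(\pi^k)-b$. Replacing $\mu_k$ by $\lambda^*$ changes every Lagrangian payoff by at most $B\eta$. Hence each $\pi^k$ is an $\epsilon$-solution of $\G(\lambda^*)$.

\emph{Feasibility.} Test $\pi^k$ against the deviation supplied by Assumption~\ref{as:slater}. This gives
\begin{equation}\label{eq:coercive}
\lambda^{*\top}(U(\pi^k)-b)\ge\delta\|\lambda^*\|_1-2R-1 .
\end{equation}
The fixed point satisfies $(\lambda-\lambda^*)^\top u^*\ge0$ for all $\lambda\in D$. Taking $\lambda=0$ gives $\lambda^{*\top}u^*\le0$. Averaging \eqref{eq:coercive} over $k$ then shows that $\|\lambda^*\|_1<\Lambda$. Each coordinate of $\lambda^*$ can thus be increased within $D$. So $u^*\ge0$ and $\lambda^{*\top}u^*=0$. Lower limits are superadditive, so the output $\Pi$ satisfies
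\[
U(\Pi)\ge\sum_kp_kU(\pi^k)\ge b,\qquad V_i(\Pi)\ge\sum_kp_kV_i(\pi^k).
\]

\emph{Optimality.} If $\Pi'$ is a feasible deviation of agent $i$, then
\begin{align*}
V_i(\Pi')&\le V_i(\Pi')+\lambda^{*\top}(U(\Pi')-b)\le\limsup_T\E_{\Pi'}\,\bar\ell_{i,\lambda^*}^T\\
&\le\sum_kp_k\Lag_i(\pi^k,\lambda^*)+\epsilon=\sum_kp_kV_i(\pi^k)+\epsilon\le V_i(\Pi)+\epsilon .\qedhere
\end{align*}
\end{proof}

\begin{remark}[Individual constraints]
In \cite{as}, the constraints are partitioned into sets $J_i$, and agent $i$ is bound only by $J_i$. Suppose that each agent can meet its own constraints with margin $\delta$ against every profile. Use the stage payoffs $r_i+\sum_{j\in J_i}\lambda_j(c_j-b_j)$, sum the analogue of \eqref{eq:coercive} over the agents, and multiply $\Lambda$ by $N$. The same proof shows that $m+1$ signals suffice. Theorem~\ref{thm:lower} also carries over, since this model allows more deviations. In particular, existence can fail when only one agent is constrained.
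\end{remark}

\section{Games That Need $m+1$ Signals}

To prove Theorem~\ref{thm:lower}, we build a game that acts as a switch. In every approximate equilibrium its expected cost is near $-1$ or near $1$. A low multiplier of one designated agent forces $-1$, and a high multiplier forces $1$.

\subsection{A war of attrition}

Fix $\alpha\in(0,1/20]$. There is an \emph{owner}, labeled $0$, and three \emph{rivals}, labeled $1,2,3$. At each date the four agents simultaneously wait or quit. Let $\theta$ be the first date at which someone quits, and let $Q$ be the set of agents who quit at that date. If nobody ever quits, put $\theta=\infty$ and $Q=\emptyset$.

After date $\theta$ there is one settlement stage. The owner chooses $y\in\{-1,1\}$, and rival $2$ simultaneously chooses $y'\in\{-1,1\}$. The game is then absorbed. A rival in $Q$ receives $0$. A rival outside $Q$ receives $2$, except as shown in the table.

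\begin{center}
\begin{tabular}{cccl}
\toprule
$Q$ & cost $c$ & owner's base payoff $f$ & exception\\
\midrule
$\{0\}$ & $-y'+\alpha y$ & $0$ & rival $2$ receives $2+\one\{y'=y\}$\\
$\{1\}$ & $-1+4\alpha y$ & $-8\alpha y$ & rival $2$ receives $-y$\\
$\{2\}$ & $0$ & $1$ & rival $3$ receives $-1$\\
$\{3\}$ & $1+4\alpha y$ & $8\alpha y$ & rival $1$ receives $y$\\
$|Q|\ge2$ & $0$ & $1$ & none\\
$\emptyset$ & $0$ & $1$ & every rival receives $-1$\\
\bottomrule
\end{tabular}
\end{center}

The last row gives the stage payoffs of the waiting state, and the other rows give those of the absorbing states. On every play, the long-run averages exist and equal these entries. Note that $|c|\le2$. The cyclic pattern among the rivals is borrowed from the quitting game of Flesch, Thuijsman and Vrieze \cite{ftv}.

Let $\W(z)$ be the unconstrained game in which the rivals have these payoffs and the owner has payoff $f+zc$.

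\begin{lemma}\label{lem:switch}
There is $\epsilon_0>0$ such that, for every $z\in[-4,4]$, every $\epsilon_0$-NE of $\W(z)$ satisfies $|\E c-\xi|\le5\alpha$ for some $\xi\in\{-1,1\}$. If $z=-4$ then $\xi=-1$, and if $z=4$ then $\xi=1$.
\end{lemma}

The idea is as follows. For low $z$, rival $1$ concedes and the cost is near $-1$. As $z$ grows, the owner comes to prefer quitting first, which leaves the cost near $-1$. Later still, the rivals can no longer make waiting unattractive to the owner. This branch of equilibria then ends, without having met the branch on which rival $3$ concedes.

\begin{proof}
Suppose not. Take $\epsilon_n$-NE of $\W(z_n)$ that violate the conclusion, with $\epsilon_n\to0$ and $z_n\to z$. They are $o(1)$-NE of $\W(z)$. We work in $\W(z)$, suppress $n$, and pass to a subsequence along which the limits below exist.

There is only one waiting history at each date. A policy of agent $i$ therefore amounts to the law of a quitting time $\tau_i\in\{0,1,\dots,\infty\}$, together with a settlement rule that depends on $(\theta,Q)$. The quitting times are independent.

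\emph{Step 1: exactly one agent quits.} A rival who switches to $\min(\tau_i,T)$ gains $\Prob(\theta=\infty)$ in the limit $T\to\infty$. Thus $\Prob(\theta=\infty)=o(1)$.

Next let rival $i$ switch to $\tau_i+1$. Its payoff changes only when $i\in Q$ and $|Q|\ge2$. In that event, $0$ is replaced by its payoff for the set $Q\setminus\{i\}$. Sum these changes over the three rivals. If $Q$ consists of two rivals, one gains $2$ and the other loses at most $1$, whatever the settlement is. For any other $Q$ with $|Q|\ge2$, each rival in $Q$ gains at least $2$. Hence $\Prob(|Q|\ge2)=o(1)$.

Put $q_k=\lim\Prob(Q=\{k\})$, so that $\sum_kq_k=1$. Call agent $k$ \emph{active} if $q_k>0$.

\emph{Step 2: the settlement.} For $Q=\{0\},\{1\},\{3\}$, the owner's payoffs are respectively
\[
-y'z+\alpha yz,\qquad -z+4\alpha y(z-2),\qquad z+4\alpha y(z+2).
\]
The owner can change its settlement rule alone. So, outside an event of probability $o(1)$, it chooses $y=\sgn z$, $\sgn(z-2)$ and $\sgn(z+2)$ in these three cases, whenever the sign is nonzero. If $z\ne0$, the same argument for rival $2$ then gives $y'=\sgn z$ on $\{Q=\{0\}\}$, again outside probability $o(1)$.

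Put $a=-(1-\alpha)|z|\le0$. Let $X_0$ be the owner's payoff minus $a$, and let $X_i$ be the payoff of rival $i$. Then, for all four agents,
\begin{equation}\label{eq:quit}
\text{$i$ can secure $X_i\ge0$ at every settlement with $i\in Q$,}\qquad \E[\,|X_i|\,;\,i\in Q]=o(1).
\end{equation}
When $Q=\{1\}$ or $Q=\{3\}$, the owner's optimal settlement makes $X_0$ equal to
\[
\Delta_1(z)=-z+4\alpha|z-2|+(1-\alpha)|z|\qquad\text{or}\qquad\Delta_3(z)=\Delta_1(-z).
\]
For $z\le0$ we have $\Delta_1(z)>0$. For $z\ge0$ we have $\Delta_1(z)=\alpha(4|z-2|-z)$. Therefore
\begin{equation}\label{eq:delta}
\Delta_1>0\text{ outside }(1,3),\quad \Delta_1(2)<0,\quad
\Delta_3>0\text{ outside }(-3,-1),\quad\Delta_3(-2)<0 .
\end{equation}

For $k\ne i$, say that $i$ \emph{likes} $k$ if $\Prob(Q=\{k\},X_i<\rho)\to0$ for some $\rho>0$. Say that $i$ \emph{dislikes} $k$ if $\Prob(Q=\{k\},X_i>-\rho)\to0$ for some $\rho>0$. The table and the settlement choices give the following.
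\begin{itemize}
\item Rival $1$ likes $0$ and $2$. It likes $3$ if $z>-2$ and dislikes $3$ if $z<-2$.
\item Rival $2$ likes $0$ and $3$. It likes $1$ if $z<2$ and dislikes $1$ if $z>2$.
\item Rival $3$ likes $0$ and $1$, and dislikes $2$.
\item The owner likes $2$. It likes $k\in\{1,3\}$ if $\Delta_k(z)>0$ and dislikes $k$ if $\Delta_k(z)<0$.
\end{itemize}
Call an agent \emph{patient} if it is active and likes every other active agent.

\emph{Step 3: at most one agent is patient, and nobody dislikes a patient agent.} Let $\varphi(t)\in[0,2]$ be such that $\varphi(t)\Prob(\tau_i>t)$ is nonincreasing and at most $1$. Agent $i$ may adopt this as its new survival function. Let it keep its settlement rule when $i\notin Q$, and secure $X_i\ge0$ when $i\in Q$. The probability of each outcome $(t,Q)$ with $t<\infty$ and $i\notin Q$ is multiplied by $\varphi(t)$. The probability that nobody quits at most doubles. By \eqref{eq:quit} and Step 1,
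\begin{equation}\label{eq:reweight}
\sum_{k\ne i}\E\big[(\varphi(\theta)-1)X_i\,;\,Q=\{k\}\big]\le o(1),
\end{equation}
uniformly in $\varphi$.

Put $D_k(t)=\Prob(\theta\le t,\,Q=\{k\})$ and $O_{kl}=\lim\E[D_k(\theta);Q=\{l\}]$. Before the limit, this is the probability that $k$ quits alone in one play, $l$ quits alone in an independent play, and the first date is no later than the second. Hence
\begin{equation}\label{eq:order}
O_{kl}+O_{lk}\ge q_kq_l\qquad\text{for all $k,l$, including $k=l$.}
\end{equation}

Let $i$ be patient, and take $\varphi(t)=1+\Prob(\tau_i\le t)$. This is allowed, because the new survival function is $1-\Prob(\tau_i\le t)^2$. Since $\varphi-1\ge D_i$ and $i$ likes every other active agent, \eqref{eq:reweight} gives $O_{ik}=0$ for all $k\ne i$. By \eqref{eq:order}, two agents cannot both be patient.

Suppose that $l\ne i$ dislikes the patient agent $i$. Apply \eqref{eq:reweight} to $l$ with the nonincreasing function $\varphi=1-D_i$. The terms with $k\ne i$ vanish in the limit, because $O_{ik}=0$. The term $k=i$ has lower limit at least $\rho O_{ii}\ge\rho q_i^2/2>0$. This is a contradiction.

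\emph{Step 4: the active agents.} We apply Step 3 repeatedly.
\begin{enumerate}
\item[(a)] \emph{If $1$ is active, then $z<2$.} Otherwise $1$ is patient. But it is disliked by rival $2$ if $z>2$, and by the owner if $z=2$.
\item[(b)] \emph{Rival $2$ is not active.} Otherwise it is patient by (a), and rival $3$ dislikes it.
\item[(c)] \emph{If $3$ is active, then it is patient and $z>-2$.} It is patient by (b). It would be disliked by rival $1$ if $z<-2$, and by the owner if $z=-2$.
\item[(d)] \emph{If $1$ is active, then it is patient.} This follows from (c). In particular, $1$ and $3$ are not both active.
\item[(e)] \emph{If the owner is active, then $1<|z|<3$.} Otherwise $\rho=\min\{1,\Delta_1(z),\Delta_3(z)\}$ is positive by \eqref{eq:delta}. By never quitting and settling optimally, the owner obtains $X_0\ge\rho$ on every play. It loses nothing on the original event $\{0\notin Q\}$. By \eqref{eq:quit}, it gains at least $\rho q_0-o(1)$, which is impossible.
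\item[(f)] \emph{If the owner is active and $z>1$, then $3$ is not active.} Otherwise, by (b) and (d), the active agents are exactly $0$ and $3$. Both are patient, by (c) and \eqref{eq:delta}. In the same way, if the owner is active and $z<-1$, then $1$ is not active.
\end{enumerate}

Two cases remain. In the first, the active agents lie in $\{0,1\}$, we have $z<3$, and the owner is active only if $z>1$. Then $y'=1$ on $\{Q=\{0\}\}$ outside probability $o(1)$, so $|\E c+1|\le4\alpha+o(1)$. Also $z_n\ne4$ for large $n$.

In the second, the active agents lie in $\{0,3\}$, we have $z>-3$, and the owner is active only if $z<-1$. Then $|\E c-1|\le4\alpha+o(1)$, and $z_n\ne-4$ for large $n$. Both cases contradict the choice of the sequence.
\end{proof}

\begin{remark}
For a continuous one-parameter family of finite normal-form or discounted games, Browder's theorem \cite{browder} gives a connected set of equilibria that covers the whole parameter interval. The intermediate value theorem then locates a multiplier at which a constraint is tight. Lemma~\ref{lem:switch} shows that there is no such connected set for limits of undiscounted $\epsilon$-equilibrium outcomes, even when only one agent's payoff varies.
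\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

With shared constraints, different agents may have different multipliers in equilibrium. We therefore give every agent its own switch for every constraint.

\emph{The threshold.} Let $\mathcal H$ be the union of the convex hulls of all sets of at most $m$ points of $\{-4,-2,0,2,4\}^m$. It is a finite union of compact sets of dimension less than $m$. Choose $b\in(-4,-2)^m\setminus\mathcal H$. Then choose $\alpha\in(0,1/20]$ so small that
\begin{equation}\label{eq:alpha}
\operatorname{dist}_\infty(b,\mathcal H)>20\alpha,\qquad -4+20\alpha<b_j<-2-20\alpha\quad(j\in[m]).
\end{equation}
Take $\epsilon_0$ from Lemma~\ref{lem:switch}, and fix $\kappa>32/\epsilon_0$.

\emph{The game.} At the initial state every agent has a single action. Nature selects one of $8m$ branches uniformly. There are two branches for each agent $i\in[4]$ and each constraint $j\in[m]$. In both, all costs other than the $j$th are zero.
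\begin{itemize}
\item \emph{Switch $(i,j)$} is the war of attrition with $i$ as owner and the other agents as rivals, in any fixed order. The $j$th cost is $c$. The owner's reward is $f-4c$, and the rivals' rewards are multiplied by $\kappa$.
\item In \emph{supply branch $(i,j)$}, only agent $i$ moves, once. If it supplies, the game is absorbed with $j$th cost $8$ and reward $-64$ for $i$. All other rewards and costs in this branch are zero.
\end{itemize}
Finally, multiply all rewards and costs by $8m$, leaving $b$ unchanged. The values $V_i$ and $U$ are then sums over the branches of the unscaled values.

An agent who always supplies ensures $U_j\ge8-4\cdot2=0>b_j+2$ for every $j$. This proves (i).

\emph{Multipliers.} Let $\Pi=(p_k,\pi^k)_{k\in[m]}$ be an $m$-signal $\epsilon$-NE. Averages converge on every play of $\G_m$, so $V_i$ and $U$ are expectations of bounded functions of the play. By Kuhn's theorem \cite{aumann}, the set of pairs $(V_i(\Pi'),U(\Pi'))$ attainable by deviations of $i$ is convex. By (i), it contains a strictly feasible point. The Lagrange multiplier theorem for convex programs gives $\lambda_i\in\R^m_+$ with
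\[
V_i(\Pi')+\lambda_i^\top(U(\Pi')-b)\le V_i(\Pi)+\epsilon
\]
for all deviations $\Pi'$ of $i$, feasible or not. This has three consequences.
\begin{itemize}
\item The policy in (i) gives $2\|\lambda_i\|_1\le2R+\epsilon$.
\item The choice $\Pi'=\Pi$ gives $0\le\lambda_i^\top(U(\Pi)-b)\le\epsilon$.
\item No deviation raises $V_i+\lambda_i^\top U$ by more than $\epsilon$. Behavior can be changed after one signal and in one branch alone. So, if $p_k>0$, the gain available in any branch under $\pi^k$ is at most $\epsilon/p_k$.
\end{itemize}

\emph{Passing to the limit.} Suppose that (ii) fails, and take such equilibria with $\epsilon\to0$. Under $\pi^k$, let $x_{ij}^k$ be the expected cost in switch $(i,j)$, and let $e_{ij}^k$ be the probability of supplying in supply branch $(i,j)$. Pass to a subsequence along which $p_k$, $\lambda_{ij}$, $x_{ij}^k$ and $e_{ij}^k$ converge. Keep the same symbols for the limits, and discard the signals with limit weight zero. Then
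\begin{equation}\label{eq:kkt}
U_j=\sum_kp_k\sum_{i=1}^4\big(x_{ij}^k+8e_{ij}^k\big)\ge b_j,\qquad\lambda_{ij}(U_j-b_j)=0 .
\end{equation}
For each remaining signal and each branch, the gains available under the limit multipliers tend to zero.

Supplying has Lagrangian payoff $8(\lambda_{ij}-8)$. If $\lambda_{ij}>8$, then $e_{ij}^k=1$ for all $k$. This gives $U_j\ge0>b_j$, contrary to \eqref{eq:kkt}. So all multipliers lie in $[0,8]$.

In switch $(i,j)$, the owner's Lagrangian payoff is $f+(\lambda_{ij}-4)c$. A rival's Lagrangian payoff is $\kappa$ times its payoff in the table, plus a term of absolute value at most $16$. Since $32/\kappa<\epsilon_0$, the play in this switch is eventually an $\epsilon_0$-NE of $\W(\lambda_{ij}-4)$. Lemma~\ref{lem:switch} gives signs $\xi_{ij}^k\in\{-1,1\}$ with
\[
|x_{ij}^k-\xi_{ij}^k|\le5\alpha,\qquad \xi_{ij}^k=-1\text{ if }\lambda_{ij}=0,\qquad\xi_{ij}^k=1\text{ if }\lambda_{ij}=8 .
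\]

Fix $j$. If $\lambda_{ij}=8$ for some $i$, then $U_j\ge1-3-20\alpha>b_j$, contrary to \eqref{eq:kkt}. Thus $\lambda_{ij}<8$ for every $i$, and so every $e_{ij}^k$ is zero. If $\lambda_{ij}=0$ for every $i$, then $U_j\le-4+20\alpha<b_j$, again contrary to \eqref{eq:kkt}. Some $\lambda_{ij}$ is therefore positive, and $U_j=b_j$.

We have shown that
\[
\Big|\,b_j-\sum_kp_k\sum_{i=1}^4\xi_{ij}^k\Big|\le20\alpha\qquad\text{for every }j\in[m].
\]
For each $k$, the vector $(\sum_i\xi_{ij}^k)_{j\in[m]}$ belongs to $\{-4,-2,0,2,4\}^m$. There are at most $m$ signals, so $b$ lies within $20\alpha$ of $\mathcal H$. This contradicts \eqref{eq:alpha} and proves (ii). \qed

\section{Conclusion}

Lagrangian games suffice to solve every finite constrained Markov game that satisfies Assumption~\ref{as:slater}, provided that the agents can observe one draw with $m+1$ outcomes before play. With fewer outcomes there may be no approximate equilibrium at all. Our lower bound uses four agents, and we do not know whether fewer signals suffice for two or three agents with shared constraints. We have also not addressed the computational cost of finding the multiplier or of solving the Lagrangian games.

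\begin{thebibliography}{99}
\small
\bibitem{das} S. Das, S. Paternain, L. F. O. Chamon and C. Eksin, ``The Lagrangian method for solving constrained Markov games,'' arXiv:2503.10561, 2025.
\bibitem{as} E. Altman and A. Shwartz, ``Constrained Markov games: Nash equilibria,'' in \emph{Advances in Dynamic Games and Applications}, Birkh\"auser, 2000.
\bibitem{dufour} F. Dufour and T. Prieto-Rumeau, ``Stationary Markov Nash equilibria for nonzero-sum constrained ARAT Markov games,'' arXiv:2109.13003.
\bibitem{jn} A. Ja\'skiewicz and A. S. Nowak, ``Constrained discounted stochastic games,'' arXiv:2112.07960.
\bibitem{altman08} E. Altman, K. Avrachenkov, N. Bonneau, M. Debbah, R. El-Azouzi and D. Sadoc Menasche, ``Constrained cost-coupled stochastic games with independent state processes,'' arXiv:cs/0703099.
\bibitem{singh} V. V. Singh and N. Hemachandra, ``A mathematical programming based characterization of Nash equilibria of some constrained stochastic games,'' arXiv:1206.1672.
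\bibitem{jn2} A. Ja\'skiewicz and A. S. Nowak, ``On approximate and weak correlated equilibria in constrained discounted stochastic games,'' arXiv:2201.01065.
\bibitem{altman} E. Altman, \emph{Constrained Markov Decision Processes}, Chapman \& Hall/CRC, 1999.
\bibitem{paternain} S. Paternain, L. F. O. Chamon, M. Calvo-Fullana and A. Ribeiro, ``Constrained reinforcement learning has zero duality gap,'' \emph{NeurIPS}, 2019.
\bibitem{calvo} M. Calvo-Fullana, S. Paternain, L. F. O. Chamon and A. Ribeiro, ``State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards,'' \emph{IEEE Trans. Automat. Control}, vol. 69, 2024.
\bibitem{alatur} P. Alatur, G. Ramponi, N. He and A. Krause, ``Provably learning Nash policies in constrained Markov potential games,'' \emph{AAMAS}, 2024.
\bibitem{mn} J.-F. Mertens and A. Neyman, ``Stochastic games,'' \emph{Int. J. Game Theory}, vol. 10, 1981.
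\bibitem{vieille} N. Vieille, ``Two-player stochastic games I: A reduction'' and ``II: The case of recursive games,'' \emph{Israel J. Math.}, vol. 119, 2000.
\bibitem{cardozo} M. Cardozo, ``Uniform equilibrium in absorbing games with finitely many players,'' arXiv:2612.27766, 2026.
\bibitem{schiffner} Y. O. Schiffner, ``Uniform equilibrium in finite stochastic games,'' Zenodo 25498111, 2026, as cited in \cite{yin}.
\bibitem{yin} Z. Yin, ``Approximate equilibria in multiplayer Blackwell games,'' preprint, arXiv:2612.40161, 2026.
\bibitem{hrr} C. Harris, P. Reny and A. Robson, ``The existence of subgame-perfect equilibrium in continuous games with almost perfect information: A case for public randomization,'' \emph{Econometrica}, vol. 63, 1995.
\bibitem{robust} A. Neyman, ``Robust optimization in stochastic games,'' arXiv:2611.01151, 2026.
\bibitem{ds} C. Derman and R. E. Strauch, ``A note on memoryless rules for controlling sequential control processes,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
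\bibitem{am} R. J. Aumann and M. Maschler, with R. E. Stearns, \emph{Repeated Games with Incomplete Information}, MIT Press, 1995.
\bibitem{neyman} A. Neyman, ``Stochastic games: Existence of the minmax,'' in \emph{Stochastic Games and Applications}, Kluwer, 2003.
\bibitem{alon} N. Alon, B. Gunby, X. He, E. Shmaya and E. Solan, ``Identifying the deviator,'' arXiv:2203.03744.
\bibitem{ftv} J. Flesch, F. Thuijsman and K. Vrieze, ``Cyclic Markov equilibria in stochastic games,'' \emph{Int. J. Game Theory}, vol. 26, 1997.
\bibitem{browder} F. E. Browder, ``On continuity of fixed points under deformations of continuous mappings,'' \emph{Summa Brasil. Math.}, vol. 4, 1960.
\bibitem{aumann} R. J. Aumann, ``Mixed and behavior strategies in infinite extensive games,'' in \emph{Advances in Game Theory}, Princeton University Press, 1964.
\end{thebibliography}

\end{document}
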